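# Long-time accuracy of population dynamics for belief propagation with a finite pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Population dynamics is the standard numerical method for computing Bayes-optimal errors in sparse inference problems such as community detection. It represents the law of a belief propagation message by a pool of $n$ samples, and regenerates the pool from itself $k$ times. Known error bounds grow exponentially in $k$ unless the underlying recursion is a Wasserstein contraction, which fails above the Kesten–Stigum threshold. We determine the long-time behavior of the algorithm, run on message reliabilities, for binary symmetric models at every signal-to-noise ratio. The pool has error $O(n^{-1/2})$ for exponentially many sweeps, after which it can collapse to the uninformative fixed point. Freezing one member of the pool prevents the collapse and makes the bound hold forever. Off the threshold, averaging over sweeps lowers the error to $O(1/n+1/k)$. The proof shows that density evolution is a multiplicative contraction in a metric built from the less noisy order of channels.

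## 1 Introduction

Finding the best achievable error of an inference problem is a basic task of learning theory. When the data form a sparse random graph, this error is often described by a probability distribution $\mu_\star$, the law of a belief propagation (BP) message on an infinite tree [4, 14]. The distribution solves a fixed point equation $\mu_\star=T\mu_\star$. The map $T$, called density evolution, combines a random number of independent messages into a new one.

This equation rarely has an explicit solution, and simulating a tree costs exponentially much in its depth. Population dynamics [2, 13, 12] avoids the cost by recycling samples. It stores $n$ messages, and builds each member of the next pool from randomly chosen members of the current one. After $k$ sweeps, the empirical distribution $\mu_k^n$ of the pool serves as an estimate of $\mu_\star$. The method is used for reconstruction on trees [11], coding [12], matrix completion [15] and general distributional equations [3].

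### 1.1 Related works

The infinite pool, described by the iterates $T^k\mu$, has been studied in detail for binary symmetric models. Without side information, a nontrivial fixed point exists exactly when the signal-to-noise ratio $\lambda$ exceeds the Kesten–Stigum threshold $1$ [5]. Its uniqueness was proved for large $\lambda$ by Mossel, Neeman and Sly [14], and for $\lambda>3.513$ by Abbe, Cornacchia, Gu and Polyanskiy [1]. Yu and Polyanskiy [19] then proved uniqueness and convergence for all $\lambda$. They introduced a metric, the degradation index, which $T$ strictly decreases. The decrease is not multiplicative, so it gives no rate of convergence.

For a finite pool, the closest result is due to Olvera-Cravioto [16]. She proves Wasserstein convergence of population dynamics as $n\to\infty$ for Lipschitz recursions. The constants are uniform in $k$ for a contraction. Otherwise they grow geometrically, and the bounds cover $O(\log n)$ sweeps. In practice, however, the pool size is fixed and observables are averaged over a long run. This leaves the following problem.

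*Does a pool of fixed size remain close to the BP fixed point in the long run, and how large is its error?*

We know of no answer covering all $\lambda$, even for two symmetric communities. There are three obstacles.

- Without side information and for $\lambda>1$, the map $T$ has two fixed points. It is therefore not a global contraction in any metric.
- The trivial fixed point is unstable for $T$, but it is absorbing for the finite pool.
- Every sweep adds sampling noise. A useful metric must be contracted by $T$ and must also see this noise as being of size $n^{-1/2}$. The degradation index is sensitive to the extreme tail of the messages, which a finite pool represents poorly.

### 1.2 Contributions

We solve this problem for binary symmetric models, allowing random degrees, random edge strengths and side information.

- We prove that density evolution converges geometrically whenever its limit is nontrivial (Th. 1). This turns the qualitative theorem of [19] into a quantitative one.
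- We prove that the pool follows density evolution with error $O(n^{-1/2})$ for $e^{cn}$ sweeps (Th. 2). The bound holds for all $k$ if there is side information, or if one member of the pool is frozen.
- We show that the exponential horizon cannot be removed in general, since the unmodified pool can collapse (Prop. 7).
- We show that time averages have error $O(1/n+1/k)$ (Th. 3). The minimum mean squared error is thus computed to precision $\varepsilon$ with $O(\varepsilon^{-2})$ operations and $O(\varepsilon^{-1})$ memory.
- With one frozen member, the limits $n\to\infty$ and $k\to\infty$ commute for every $\lambda$, including $\lambda=1$ (Cor. 1).

### 1.3 Paper structure

Section 2 defines the model and Section 3 the algorithm. The results are in Section 4, and Section 5 explains the steps of their proof. Section 6 treats the collapse, and Section 7 lists what remains open. Complete proofs are in the Appendix.

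## 2 Background

### 2.1 Notations

Let $\mathcal P$ be the set of probability measures on $[0,1]$, and let $W_1$ be the Wasserstein-1 distance. For $\mu\in\mathcal P$ we write $\mu(\varphi)=\int\varphi\,d\mu$ and $m(\mu)=\int t^2\,\mu(dt)$. For $s\in[0,1]$, the notation $s\cdot\mu$ stands for the law of $st$ when $t\sim\mu$. If $s$ is random, it is taken independent of $t$. The letters $C,c$ denote positive constants that depend only on the model and may change between lines.

### 2.2 Broadcasting on trees and density evolution

An observation of a sign has *reliability* $a\in[0,1]$ if it is correct with probability $(1+a)/2$. Let $[a]$ be a random variable equal to $a$ with probability $(1+a)/2$, and to $-a$ otherwise. Set
$$a\oplus b=\frac{a+b}{1+ab}=\tanh(\operatorname{artanh}a+\operatorname{artanh}b).$$
Let $\mu\circledast\nu$ be the law of $|[a]\oplus[b]|$, where $a\sim\mu$, $b\sim\nu$ and all draws are independent. This is the reliability of two conditionally independent observations taken together [17]. Explicitly,
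$$\delta_a\circledast\delta_b=\frac{1+ab}{2}\,\delta_{\frac{a+b}{1+ab}}+\frac{1-ab}{2}\,\delta_{\frac{|a-b|}{1-ab}},\tag{1}$$
where the second term is absent if $ab=1$. Given its absolute value $z$, the variable $[a]\oplus[b]$ has the law of $[z]$. Hence $\circledast$ is commutative and associative, with unit $\delta_0$.

Consider a Galton–Watson tree with offspring variable $D$, and write $p_j=\mathbb P(D=j)$. The root carries a uniform sign. Each child copies the sign of its parent with a known reliability, an independent copy of a variable $\Theta$. The sign of each vertex is also observed with a known reliability drawn from $\omega\in\mathcal P$. The case $\omega=\delta_0$ means that there is no side information. The following assumption holds throughout.

**Assumption 1.** We have $\mathbb P(D\ge2)>0$ and $\mathbb ED^2<\infty$. Moreover, $0\le\Theta\le\theta$ for a constant $\theta<1$, and $\tau:=\mathbb E\Theta^2>0$.

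Set $d=\mathbb ED$ and $\lambda=d\tau$. Density evolution is the map
$$T\mu=\sum_{j\ge0}p_j\;\omega\circledast(\Theta\cdot\mu)^{\circledast j}.\tag{2}$$
When the signs at depth $k$ are revealed, the absolute posterior mean of the root has law $\mu=T^k\delta_1$. The minimum mean squared error (MMSE) is then $1-m(\mu)$, and the optimal accuracy is $\frac12+\frac12\int t\,d\mu$.

The model is called *informative* if $\omega\ne\delta_0$ or $\lambda>1$. The two-community stochastic block model on $N$ vertices, with edge probabilities $a/N$ and $b/N$, corresponds to a Poisson variable $D$ of mean $(a+b)/2$ and to $\Theta=|a-b|/(a+b)$ [14, 19].

### 2.3 Test functions and comparison of channels

Let $E_q$ be the space of even $C^q$ functions on $[-1,1]$. Write $\partial$ for the derivative in the coordinate $x=\operatorname{artanh}(\theta t)$. The norm $\|\varphi\|_q=\|\varphi\|_\infty+\|\partial^q\varphi\|_\infty$ is equivalent to the usual $C^q$ norm. Fix an integer $r\ge2$ with $d\theta^r\le1/16$, and set
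$$\|\mu-\nu\|=\sup\{|\mu(\varphi)-\nu(\varphi)|:\ \varphi\in E_r,\ \|\varphi\|_r\le1\}.$$
This distance controls the error on the MMSE. It also satisfies
$$c\,\|\mu-\nu\|\le W_1(\mu,\nu)\le C\,\|\mu-\nu\|^{1/r}.\tag{3}$$
The first inequality holds because the test functions are uniformly Lipschitz. For the second, extend a 1-Lipschitz function evenly and mollify it at scale $h\le1$. This gives $W_1(\mu,\nu)\le2h+Ch^{1-r}\|\mu-\nu\|$, and it remains to optimize in $h$.

For $u\in[0,1)$, define
$$f_u(t)=\frac{t^2}{1-u^2t^2},\qquad\chi_\mu(u)=\mu(f_u).$$

**Definition 1.** We write $\mu\preceq\nu$ if $\mu(\varphi)\le\nu(\varphi)$ for every continuous even convex $\varphi$ on $[-1,1]$. We write $\mu\sqsubseteq\nu$ if $\chi_\mu\le\chi_\nu$ on $[0,1)$.

These are the degradation order [17] and the less noisy order [7], the latter in its $\chi^2$ form [9]. Less noisy comparisons were applied to this recursion in [6]. The properties that we need are proved in Appendix A.

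## 3 Population dynamics

We study the synchronous algorithm of [12, 16], applied to recursion (2), together with a variant in which one member is frozen.

> **Algorithm 1: plain and anchored population dynamics**
>
> **Initialization:** take $n\ge2$ and $t_0^1=\dots=t_0^n=1$.
>
> **For** $k=0,1,2,\dots$
>
> 1. For each $i\le n$, draw $D$, $w\sim\omega$, copies $\Theta_1,\dots,\Theta_D$ of $\Theta$, and uniform indices $J_1,\dots,J_D\in\{1,\dots,n\}$. All draws, including the signs, are fresh and independent. Set
> $$t_{k+1}^i=\Big|\,[w]\oplus[\Theta_1t_k^{J_1}]\oplus\dots\oplus[\Theta_Dt_k^{J_D}]\,\Big|.$$
> 2. In the *anchored* version only, reset $t_{k+1}^1=1$.

The pool stores reliabilities, and a sign is drawn each time a member is used. In the language of statistical physics, the Nishimori symmetry is imposed exactly. The outputs are
$$\mu_k^n=\frac1n\sum_{i=1}^n\delta_{t_k^i},\qquad\bar\mu_k^n=\frac1k\sum_{j=0}^{k-1}\mu_j^n.$$
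Given the history $\mathcal F_k$ of the first $k$ sweeps, the unfrozen members of the next pool are i.i.d. with law $T\mu_k^n$.

## 4 Convergence results of population dynamics

### 4.1 Density evolution converges geometrically

**Theorem 1.** *Let the model be informative. There exist $m_0>0$ and a fixed point $\mu_\star$ of $T$, with $m(\mu_\star)>m_0$, such that*
$$\|T^k\mu-\mu_\star\|\le Ce^{-ck}\|\mu-\mu_\star\|\qquad\text{whenever }m(\mu)\ge m_0.$$
*Every $\mu\neq\delta_0$ enters the set $\{m\ge m_0\}$ within $C(1+\log(1/m(\mu)))$ iterations. If $\omega\ne\delta_0$, every $\mu$ enters it in one iteration.*

Uniqueness of the nontrivial fixed point is due to [19]. The geometric rate is what Th. 1 adds.

### 4.2 The pool follows density evolution

**Definition 2.** Let $c_0>0$ be the constant of Prop. 5 below. A pair $(n,k)$ is *admissible* if the algorithm is anchored, or $\omega\ne\delta_0$, or $k\le e^{c_0n}$.

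**Theorem 2.** *Let the model be informative. For every admissible $(n,k)$,*
$$\mathbb E\|\mu_k^n-T^k\delta_1\|^2\le\frac Cn,\qquad\mathbb E\|\mu_k^n-\mu_\star\|^2\le C\Big(\frac1n+e^{-ck}\Big).$$

The order $1/n$ is optimal unless $\mu_\star$ is a point mass. Indeed, the last sweep alone gives $\mu_k^n(t^2)$ a variance of at least $(n-1)n^{-2}\,\mathbb E\operatorname{Var}_{T\mu_{k-1}^n}(t^2)$. The expectation tends to $\operatorname{Var}_{\mu_\star}(t^2)$ as admissible $n,k\to\infty$.

For the remaining models, we set $\mu_\star=\delta_0$.

**Proposition 1.** *Let $\omega=\delta_0$ and $\lambda\le1$. Then $T^k\delta_1\to\delta_0$. For both versions of the algorithm and all $n\ge2$, $k\ge1$,*
$$\mathbb E\|\mu_k^n-\delta_0\|\le\begin{cases}C(n^{-1}+\lambda^k)&\text{if }\lambda<1,\\ C(n^{-1/2}+k^{-1})&\text{if }\lambda=1.\end{cases}$$

### 4.3 Time averages and the order of the limits

**Theorem 3.** *Let the model be informative. For every $\varphi\in E_{2r}$ and every admissible $(n,k)$ with $k\ge1$,*
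$$\mathbb E\,|\bar\mu_k^n(\varphi)-\mu_\star(\varphi)|\le C\|\varphi\|_{2r}\Big(\frac1n+\frac1k\Big).$$

By Prop. 1, the same bound holds when $\omega=\delta_0$ and $\lambda<1$. Taking $n=k$ of order $1/\varepsilon$ gives precision $\varepsilon$ at an expected cost $O(\varepsilon^{-2})$. This is the cost of ordinary Monte Carlo with exact samples from $\mu_\star$.

**Corollary 1.** *For every model satisfying Assumption 1, the anchored algorithm satisfies*
$$\limsup_{k\to\infty}\mathbb E\,W_1(\mu_k^n,\mu_\star)\le Cn^{-1/(2r)}.$$
*Moreover,*
$$\lim_{n\to\infty}\limsup_{k\to\infty}\mathbb E\,W_1(\mu_k^n,\mu_\star)=\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E\,W_1(\mu_k^n,\mu_\star)=0.$$

In particular, the pool also computes the optimal accuracy, with an error polynomially small in $n$.

## 5 Overview of the convergence proof

### 5.1 A truncated less noisy order defines a metric

Write $\mu\le_\theta\nu$ if $\chi_\mu\le\chi_\nu$ on $[0,\theta]$. Define
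$$\kappa(\mu,\nu)=\max\{\sigma\in[0,1]:\ \sqrt\sigma\cdot\nu\le_\theta\mu\},\qquad\Delta(\mu,\nu)=1-\min\{\kappa(\mu,\nu),\kappa(\nu,\mu)\}.$$
Thus $\Delta$ measures how much noise must be added to each channel to place it below the other. The construction follows Thompson's metric [18] and the degradation index of [19]. Our change is to use $\le_\theta$ in place of $\preceq$. Since $u\le\theta<1$, only uniformly smooth test functions are involved.

Let $|\mu-\nu|_\chi=\sup_{0\le u\le\theta}|\chi_\mu(u)-\chi_\nu(u)|$, and note that $|\mu-\nu|_\chi\le C\|\mu-\nu\|$.

**Proposition 2.** *The function $\Delta$ is a metric on $\mathcal P$, and*
$$(1-\theta^2)^2\,|\mu-\nu|_\chi\le\Delta(\mu,\nu)\le\frac{|\mu-\nu|_\chi}{\min\{m(\mu),m(\nu)\}}.$$

Away from $\delta_0$, sampling noise therefore has size $n^{-1/2}$ in the metric $\Delta$.

### 5.2 Density evolution is a multiplicative contraction

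Independent noise on each child destroys less information than the same noise applied once at the parent. This is the stringy tree lemma of [5], a strict form of which drives [19]. Because $f_u(t)-t^2$ is convex, the resulting gain in $\chi(u)$ is at least the gain in the second moment, for all $u$ at once. The gain in the second moment can be computed explicitly, which leads to the following inequality.

**Proposition 3.** *There exists $c_1\in(0,1]$ such that, for all $\mu,\nu\in\mathcal P$ and $\sigma=\kappa(\mu,\nu)$,*
$$\kappa(T\mu,T\nu)\ge\sigma+c_1\,m(T\nu)\,\sigma(1-\sigma).$$
*In particular, $\Delta(T\mu,T\nu)\le\Delta(\mu,\nu)$.*

**Proposition 4.** *Let the model be informative. There exist $\eta,m_0>0$ such that*
$$m(T\mu)\ge(1+2\eta)\min\{m(\mu),m_0\}\qquad\text{for all }\mu\in\mathcal P.\tag{4}$$
*If $\omega\ne\delta_0$, the minimum can be replaced by $m_0$. The set $\mathcal P_0=\{\mu:m(\mu)\ge m_0\}$ is invariant under $T$. There exists $\alpha>0$ such that $\Delta(T\mu,T\nu)\le(1-\alpha)\Delta(\mu,\nu)$ on $\mathcal P_0$.*

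### 5.3 The pool stays away from the trivial fixed point

The pool leaves $\mathcal P_0$ with probability at most $e^{-cn}$ per sweep. From any state, the anchored pool returns within $O(\log n)$ sweeps with probability at least $e^{-C\log^2n}$. Returns therefore dominate exits.

**Proposition 5.** *Let the model be informative. There exists $c_0>0$ such that $\mathbb P(\mu_k^n\notin\mathcal P_0)\le Ce^{-c_0n}$ for every admissible $(n,k)$.*

### 5.4 The contraction extends to smooth test functions

Passing through an edge damps derivatives of order $r$ by a factor $\theta^r$, which outweighs the branching factor $d$. This yields an inequality of Lasota–Yorke type [8].

**Proposition 6.** *For all $\mu,\nu\in\mathcal P$, we have $\|T\mu-T\nu\|\le\frac12\|\mu-\nu\|+C\Delta(\mu,\nu)$.*

Th. 1 and 2 follow by iterating these estimates. For Th. 3, we linearize $T$ at $\mu_\star$ and solve a Poisson equation, a standard device for time averages [10].

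## 6 The plain pool can collapse

The restriction $k\le e^{c_0n}$ in Definition 2 is needed for the plain algorithm, already for the stochastic block model.

**Proposition 7.** *Let $\omega=\delta_0$ and $p_0>0$. The plain algorithm satisfies $\mathbb P(\mu_k^n\ne\delta_0)\le\exp(-kp_0^n)$.*

*Proof.* In each sweep, independently of the past, all $n$ offspring numbers vanish with probability $p_0^n$. The pool is then identically zero, and it stays so. ∎

Suppose in addition that $\lambda>1$. By Th. 2, the plain pool converges to $\mu_\star\ne\delta_0$ when $n\to\infty$ first. By Prop. 7, it converges to $\delta_0$ when $k\to\infty$ first. Its useful lifetime lies between $e^{cn}$ and $e^{Cn}$ sweeps.

The anchor moves a mass of only $1/n$, which is below the sampling error. Its role is to guarantee $m(\mu_k^n)\ge1/n$, so that the instability of $\delta_0$ can restore the pool.

## 7 Conclusion

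For binary symmetric models, a pool of fixed size with one frozen member can be run indefinitely. It retains Monte Carlo accuracy on smooth observables at every signal-to-noise ratio. Off the threshold, its time averages have a long-run error of order at most $1/n$.

Several questions are not settled here. We do not treat the common variant that stores signed messages, which requires stability of the recursion outside the Nishimori symmetry. Nor do we treat updates of one member at a time. The Wasserstein exponent in Cor. 1 is probably not optimal, and the constants are not claimed to be uniform as $\lambda\to1$. Finally, with more than two labels, several stable fixed points can coexist, and the long-time limit must then select among them.

# Appendix

## A Channel comparisons

For a continuous even function $\varphi$ and $a\in[0,1)$, define
$$Q_a\varphi(y)=\frac12\sum_{\epsilon=\pm1}(1+\epsilon ay)\,\varphi\big((\epsilon a)\oplus y\big),\qquad y\in[-1,1].$$
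Set $Q_1\varphi\equiv\varphi(1)$. The function $Q_a\varphi$ is even, and (1) gives
$$(\rho\circledast\mu)(\varphi)=\iint Q_a\varphi(y)\,\rho(da)\,\mu(dy).$$
The following lemma collects classical facts [5, 7, 17].

**Lemma 1.**

(i) *The orders $\preceq$ and $\sqsubseteq$ are preserved by mixtures and by the maps $\mu\mapsto\rho\circledast\mu$. The order $\preceq$ is preserved by scaling, and $s\cdot\mu\preceq\mu$.*

(ii) *For $s\in[0,1]$, we have $s\cdot(\mu\circledast\nu)\preceq(s\cdot\mu)\circledast(s\cdot\nu)$.*

*Proof.* (i) The claims about mixtures and scaling are immediate. If $\varphi$ is convex, so is its perspective $(v,z)\mapsto v\varphi(z/v)$. Hence $Q_a\varphi$ is convex, which proves the claim for $\preceq$.

For $\sqsubseteq$, let $g_u(z)=z^2/(1+uz)$ with $|u|<1$. Then $f_u=(g_u+g_{-u})/2$ and $g_u''(z)=2(1+uz)^{-3}$. For $|a|<1$,
$$\frac{d^2}{dy^2}\Big[(1+ay)\,g_u(a\oplus y)\Big]=\frac{(1-a^2)^2}{(1+ay)^3}\,g_u''(a\oplus y)=\frac{(1-a^2)^2}{(1+au)^3}\,g_{a\oplus u}''(y).$$
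Integrate twice and average over the signs of $a$ and $u$. The affine term is even, hence constant, and it is found by setting $y=0$. We obtain
$$Q_af_u=f_u(a)+\frac12\sum_{\epsilon=\pm1}\frac{(1-a^2)^2}{(1+\epsilon au)^3}\,f_{|(\epsilon a)\oplus u|}.\tag{5}$$
The coefficients are nonnegative, and $Q_1f_u$ is constant. This proves the claim for $\sqsubseteq$.

(ii) By bilinearity, take $\mu=\delta_a$ and $\nu=\delta_b$. We may assume $s<1$. By (1), both laws have mean $s\max(a,b)$. The right-hand law is supported on the endpoints of the interval
$$\Big[\frac{s|a-b|}{1-s^2ab},\ \frac{s(a+b)}{1+s^2ab}\Big].$$
The left-hand law is supported in this interval. Bounding a convex function by its chord concludes the proof. ∎

Taking $u=0$ in (5) gives $m(\delta_a\circledast\delta_b)=M(a^2,b^2)$, where $M(1,1)=1$ and otherwise
$$M(A,B)=A+\frac{(1-A)^2B}{1-AB}=\frac{A+B-2AB}{1-AB}.$$
Since $1-A\le1-AB\le1$,
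$$\max\{A,\,B,\,A+B-2AB\}\le M(A,B)\le A+B-AB.\tag{6}$$
Write $\rho_j=(\Theta\cdot\mu)^{\circledast j}$ and $v=\tau m(\mu)=m(\rho_1)$. Integrating (6) and using induction on $j$, first for the upper bound and then for the lower bound, gives
$$jv-j(j-1)v^2\le m(\rho_j)\le jv-v^2\,\mathbf 1_{j\ge2}.\tag{7}$$

## B The contraction

The derivative of $\sigma\mapsto f_u(\sqrt\sigma\,t)$ is $t^2/(1-u^2\sigma t^2)^2$. Hence, for $0\le\sigma\le\sigma'\le1$ and $0\le u\le\theta$,
$$(\sigma'-\sigma)\,m(\nu)\le\chi_{\sqrt{\sigma'}\cdot\nu}(u)-\chi_{\sqrt\sigma\cdot\nu}(u)\le\frac{(\sigma'-\sigma)\,m(\nu)}{(1-\theta^2)^2}.\tag{8}$$
In particular, the set defining $\kappa(\mu,\nu)$ is a closed interval containing $0$.

### B.1 Proof of Prop. 2

Let $\sigma=\kappa(\mu,\nu)$. By (8), on $[0,\theta]$,
$$\chi_\nu-\chi_\mu\le\chi_\nu-\chi_{\sqrt\sigma\cdot\nu}\le(1-\sigma)(1-\theta^2)^{-2}.$$
Exchanging $\mu$ and $\nu$ gives the first inequality of the proposition.

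Next, suppose that $\sigma:=1-|\mu-\nu|_\chi/m(\nu)$ is nonnegative. By (8), $\chi_{\sqrt\sigma\cdot\nu}\le\chi_\nu-|\mu-\nu|_\chi\le\chi_\mu$ on $[0,\theta]$. Thus $1-\kappa(\mu,\nu)\le|\mu-\nu|_\chi/m(\nu)$, and this bound is trivial if $\sigma<0$. Symmetry gives the second inequality.

If $\Delta(\mu,\nu)=0$, the power series $\chi_\mu$ and $\chi_\nu$ coincide. The even moments then agree, so $\mu=\nu$. Finally, the identity $\chi_{s\cdot\mu}(u)=s^2\chi_\mu(su)$ shows that scaling preserves $\le_\theta$. Therefore $\kappa(\mu,\rho)\ge\kappa(\mu,\nu)\kappa(\nu,\rho)$. The triangle inequality follows from $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$. ∎

### B.2 Proof of Prop. 3

**Lemma 2.** *There exists $c_2>0$ such that, for all $\mu\in\mathcal P$, $s\in[0,1]$ and $\sigma=s^2$,*
$$s\cdot T\mu\preceq T(s\cdot\mu),\qquad m(T(s\cdot\mu))-\sigma\,m(T\mu)\ge c_2\,\sigma(1-\sigma)\,m(T\mu)^2.$$

*Proof.* By Lemma 1 and induction, $s\cdot\rho_j\preceq(s\cdot\rho_1)^{\circledast j}$. Consequently,
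$$s\cdot(\omega\circledast\rho_j)\preceq(s\cdot\omega)\circledast(s\cdot\rho_j)\preceq\omega\circledast(s\cdot\rho_j)\preceq\omega\circledast(s\cdot\rho_1)^{\circledast j}.\tag{9}$$
Averaging over $j$ proves the first claim. It also shows that every $j$ contributes a nonnegative amount to the difference of second moments.

It therefore suffices to treat one $j\ge2$ with $p_j>0$. The laws $\rho_1,\dots,\rho_j$ are supported in $[0,\beta]$, where $\beta=\tanh(j\operatorname{artanh}\theta)<1$.

*Case $\omega\ne\delta_0$.* We have $\partial_AM(A,B)=(1-B)^2/(1-AB)^2\ge(1-B)^2$. The middle step of (9) thus increases the second moment by at least $(1-\sigma)m(\omega)(1-\beta^2)^2$. This suffices, since $\sigma\,m(T\mu)^2\le1$.

*Case $\omega=\delta_0$.* Direct computation gives
$$M(\sigma A,\sigma B)-\sigma M(A,B)=\sigma(1-\sigma)AB\,\frac{(1-A)(1-\sigma B)+(1-B)(1-\sigma A)}{(1-AB)(1-\sigma^2AB)}.$$
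Let $\sqrt A\sim\rho_1$ and $\sqrt B\sim\rho_{j-1}$ be independent. The fraction is at least $2(1-\beta^2)^2$. Moreover, $\mathbb EA=v$, and $\mathbb EB\ge v$ by (6). Since $(s\cdot\rho_1)\circledast(s\cdot\rho_{j-1})\preceq(s\cdot\rho_1)^{\circledast j}$, we get
$$m\big((s\cdot\rho_1)^{\circledast j}\big)-\sigma\,m(\rho_j)\ge2(1-\beta^2)^2\,\sigma(1-\sigma)\,v^2.$$
Finally, $v\ge m(T\mu)/d$ by (7). ∎

We now prove the proposition. For $u\in[0,1)$, we have $\chi_{\Theta\cdot\mu}(u)=\mathbb E[\Theta^2\chi_\mu(\Theta u)]$ and $\Theta u\le\theta$. Hence $\mu'\le_\theta\mu$ implies $\Theta\cdot\mu'\sqsubseteq\Theta\cdot\mu$. Replacing the factors of (2) one at a time, Lemma 1(i) then gives $T\mu'\sqsubseteq T\mu$.

Let $\sigma=s^2=\kappa(\mu,\nu)$, and apply this with $\mu'=s\cdot\nu$. The function $f_u(t)-t^2=\sum_{l\ge2}u^{2l-2}t^{2l}$ is even and convex. Using the first claim of Lemma 2 for this function, and the second claim for $t^2$, we obtain
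$$\chi_{T\mu}(u)\ge\chi_{T(s\cdot\nu)}(u)\ge\chi_{s\cdot T\nu}(u)+c_2\,\sigma(1-\sigma)\,m(T\nu)^2.$$
Set $c_1=\min\{1,c_2(1-\theta^2)^2\}$ and $\sigma'=\sigma+c_1m(T\nu)\sigma(1-\sigma)\le1$. By (8), the right-hand side is at least $\chi_{\sqrt{\sigma'}\cdot T\nu}(u)$ for $u\le\theta$. Thus $\kappa(T\mu,T\nu)\ge\sigma'$. ∎

### B.3 Proof of Prop. 4

If $\omega\ne\delta_0$, then $m(T\mu)\ge m(\omega)$ by (6). Take $\eta=1/2$ and $m_0=m(\omega)/2$.

Otherwise, $\lambda>1$. Choose $J$ with $\tau\sum_{j\le J}jp_j=:1+3\eta>1$. By (7),
$$m(T\mu)\ge(1+3\eta)\,m(\mu)-J^2m(\mu)^2.$$
This proves (4) when $m(\mu)\le m_0:=\eta/J^2$. If $m(\mu)>m_0$, choose $s$ with $m(s\cdot\mu)=m_0$, and use $T(s\cdot\mu)\preceq T\mu$.

The invariance of $\mathcal P_0$ follows from (4). Since $\chi_\mu\ge m(\mu)$, the upper bound in (8) shows that $\kappa(\mu,\nu)\ge(1-\theta^2)^2m(\mu)$. For $\mu,\nu\in\mathcal P_0$, Prop. 3 therefore gives
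$$1-\kappa(T\mu,T\nu)\le(1-\alpha)\big(1-\kappa(\mu,\nu)\big),\qquad\alpha=c_1(1-\theta^2)^2m_0^2.$$
Exchanging $\mu$ and $\nu$ finishes the proof. ∎

## C Smooth test functions

For $\rho\in\mathcal P$, let $P_\rho\varphi(t)=\int\mathbb E[Q_a\varphi(\Theta t)]\,\rho(da)$. Then $(\rho\circledast(\Theta\cdot\mu))(\varphi)=\mu(P_\rho\varphi)$. Telescoping the powers in (2) gives
$$(T\mu-T\nu)(\varphi)=(\mu-\nu)(L_{\mu,\nu}\varphi),\tag{10}$$
where $L_{\mu,\nu}=d\,P_\rho$ for the probability measure
$$\rho=\frac1d\sum_jp_j\sum_{i=1}^j\omega\circledast(\Theta\cdot\mu)^{\circledast(i-1)}\circledast(\Theta\cdot\nu)^{\circledast(j-i)}.$$

**Lemma 3.** *For $q\in\{r,2r\}$, the operator $L_{\mu,\nu}$ preserves $E_q$. Uniformly in $\mu,\nu$,*
$$\|L_{\mu,\nu}\varphi\|_q\le\tfrac18\|\varphi\|_q+C\|\varphi\|_\infty.$$

*Proof.* For $s\in[0,1]$, the function $F_s(x)=\operatorname{artanh}(s\tanh x)$ satisfies $0\le F_s'\le s$. Use the coordinate $x=\operatorname{artanh}(\theta t)$ for both argument and value. For $|a|<1$, the map $t\mapsto a\oplus(\Theta t)$ becomes
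$$x\mapsto F_\theta\big(\operatorname{artanh}a+F_{\Theta/\theta}(x)\big).$$
Its derivative lies in $[0,\theta]$. For $a=\pm1$ the map is constant.

Each higher derivative of this map, and each derivative of the weights $(1\pm a\Theta t)/2$, is bounded uniformly in $(a,\Theta,t)$, because $1\pm a\Theta t\ge1-\theta$. The two weights are nonnegative and sum to one. The Leibniz and chain rules give
$$\|\partial^qP_\rho\varphi\|_\infty\le\theta^q\|\partial^q\varphi\|_\infty+C\max_{l<q}\|\partial^l\varphi\|_\infty.$$
On a compact interval, for every $h>0$, the maximum is at most $h\|\partial^q\varphi\|_\infty+C_h\|\varphi\|_\infty$. We also have $\|P_\rho\varphi\|_\infty\le\|\varphi\|_\infty$ and $d\theta^q\le1/16$. Taking $h$ small proves the lemma. ∎

### C.1 Proof of Prop. 6

Let $S$ be the linear span of the constant $1$ and the functions $f_u$, $0\le u\le\theta$. We first show that $S$ is dense in $E_r$. The series $f_u=\sum_{l\ge1}u^{2l-2}t^{2l}$ converges in $E_r$. A continuous linear functional vanishing on $S$ therefore vanishes on all even polynomials. These are dense in $E_r$, so the Hahn–Banach theorem proves the claim.

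Fix $h\in(0,1)$. By the Arzelà–Ascoli theorem, the unit ball of $E_r$ contains a finite $h/2$-net for the uniform norm. Approximate each point of this net, within $h/2$ in $\|\cdot\|_r$, by an element of $S$. Every $\varphi$ in the unit ball can then be written as $\varphi_1+\varphi_2$, where
$$\|\varphi_1\|_\infty\le h,\qquad\|\varphi_1\|_r\le3,$$
and $\varphi_2$ belongs to a fixed finite subset of $S$. By (10) and Lemma 3,
$$|(T\mu-T\nu)(\varphi)|\le\big(\tfrac38+Ch\big)\|\mu-\nu\|+C_h\,|T\mu-T\nu|_\chi.$$
Choose $h$ with $Ch\le1/8$. By Prop. 2 and 3, $|T\mu-T\nu|_\chi\le C\Delta(\mu,\nu)$. ∎

### C.2 A second-order expansion

**Lemma 4.** *For all $\mu,\nu\in\mathcal P$ and $\varphi\in E_{2r}$,*
$$\big|(T\mu-T\nu)(\varphi)-(\mu-\nu)(L_{\nu,\nu}\varphi)\big|\le C\|\varphi\|_{2r}\,\|\mu-\nu\|^2.$$

*Proof.* Let $\zeta=\mu-\nu$. By (10), the quantity to bound is $\zeta((L_{\mu,\nu}-L_{\nu,\nu})\varphi)$. Telescoping once more, it equals
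$$\tfrac12\,\mathbb E[D(D-1)]\iint\Phi(t,t')\,\zeta(dt)\,\zeta(dt').$$
Here $\Phi$ is an average, over $a$ drawn from some law in $\mathcal P$ and over independent copies $\Theta,\Theta'$, of
$$\frac14\sum_{\epsilon,\epsilon'=\pm1}(1+\epsilon ay+\epsilon'ay'+\epsilon\epsilon'yy')\,\varphi\big(a\oplus(\epsilon y)\oplus(\epsilon'y')\big),\qquad y=\Theta t,\quad y'=\Theta't'.$$
The function $\Phi$ is even in each variable. All denominators are at least $(1-\theta)^2$. Its mixed derivatives of order at most $r$ in each variable are therefore bounded by $C\|\varphi\|_{2r}$.

Hence $t\mapsto\int\Phi(t,t')\,\zeta(dt')$ has norm at most $C\|\varphi\|_{2r}\|\zeta\|$ in $E_r$. Integrating it against $\zeta$ proves the lemma. ∎

## D The finite pool

Write $m_k=m(\mu_k^n)$ for $k\ge0$; to avoid a clash with the threshold $m_0$ of Prop. 4, that threshold is denoted by $\underline m$ in this section. Let $\xi_{k+1}=\|\mu_{k+1}^n-T\mu_k^n\|$.

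Given $\mathcal F_k$, the distribution function of $\mu_{k+1}^n$ at any point has variance at most $1/(4n)$. Its mean differs from the distribution function of $T\mu_k^n$ by at most $1/n$. Since $W_1$ is the $L^1$ distance between distribution functions, (3) and the Cauchy–Schwarz inequality give
$$\mathbb E[\xi_{k+1}^2\mid\mathcal F_k]\le C/n.\tag{11}$$
Moreover, for both versions of the algorithm,
$$m(T\mu_k^n)\le\mathbb E[m_{k+1}\mid\mathcal F_k]\le m(T\mu_k^n)+1/n.\tag{12}$$

### D.1 Proof of Prop. 5

Set $c_0=4\eta^2\underline m^2$ and $b_k=\mathbb P(m_k<\underline m)$. Given $\mathcal F_k$, the variable $m_{k+1}$ is an average of $n$ independent variables in $[0,1]$. By (4), (12) and Hoeffding's inequality,
$$\mathbb P(m_{k+1}<\underline m\mid\mathcal F_k)\le e^{-2c_0n}\qquad\text{on }\{m_k\ge\underline m\}.\tag{13}$$
The initial pool belongs to $\mathcal P_0$, so $b_k\le ke^{-2c_0n}$. This settles the case $k\le e^{c_0n}$. If $\omega\ne\delta_0$, then (13) holds with no condition on $m_k$, which settles that case too.

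Consider now the anchored algorithm. We may assume $n\ge1/\underline m$, by enlarging $C$. Then $z_k:=\min\{m_k,\underline m\}\ge1/n$. The variable $m_{k+1}$ is at most $1$, and its conditional mean is at least $(1+2\eta)z_k$. Therefore
$$\mathbb P\big(m_{k+1}\ge(1+\eta)z_k\mid\mathcal F_k\big)\ge\eta z_k\ge\eta/n.$$
Let $\ell=\lceil\log n/\log(1+\eta)\rceil$. After $\ell$ consecutive occurrences of this event, the pool belongs to $\mathcal P_0$. From any state, this happens with probability at least $p=(\eta/n)^\ell$. Together with (13), this gives
$$b_{k+\ell}\le(1-p)\,b_k+\ell e^{-2c_0n}.$$
Since $b_k\le\ell e^{-2c_0n}$ for $k<\ell$, induction yields $b_k\le\ell e^{-2c_0n}/p$ for all $k$. Finally, $\ell/p\le e^{C\log^2n}\le Ce^{c_0n}$. ∎

### D.2 Proof of Prop. 1

An even $C^2$ function satisfies $|\varphi(t)-\varphi(0)|\le\frac12\|\varphi''\|_\infty t^2$. Hence $\|\mu-\delta_0\|\le Cm(\mu)$. By (7),
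$$m(T\mu)\le\lambda\,m(\mu)-\gamma\,m(\mu)^2,\qquad\gamma=\tfrac12\tau^2\,\mathbb P(D\ge2)\in(0,\tfrac12].$$
This gives $T^k\delta_1\to\delta_0$. By (12) and Jensen's inequality, $x_k=\mathbb E\,m(\mu_k^n)$ satisfies
$$x_{k+1}\le\lambda x_k-\gamma x_k^2+1/n.$$
If $\lambda<1$, then $x_k\le\lambda^k+1/(n(1-\lambda))$.

Let $\lambda=1$ and $h=(\gamma n)^{-1/2}$. We may assume $h\le1$. If $x_k\le h$, then $x_{k+1}\le h$, because $x-\gamma x^2$ is increasing on $[0,1]$. If $x_k>h$, then
$$x_{k+1}-h\le(x_k-h)-\gamma(x_k^2-h^2)\le(x_k-h)-\gamma(x_k-h)^2.$$
Thus $y_k=(x_k-h)_+$ satisfies $y_{k+1}\le y_k/(1+\gamma y_k)$. It follows that $x_k\le h+1/(1+\gamma k)$. ∎

## E Proof of convergence results

From here on, $m_0$ again denotes the threshold of Prop. 4.

### E.1 Proof of Th. 1

The set $\mathcal P_0$ is compact for $W_1$. By Prop. 2 and (3), we have $\Delta\le CW_1$ on $\mathcal P_0$. Hence $(\mathcal P_0,\Delta)$ is compact, and in particular complete. By Prop. 4 and Banach's theorem, $T$ has a unique fixed point $\mu_\star$ in $\mathcal P_0$. By (4), $m(\mu_\star)\ge(1+2\eta)m_0$.

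For $\mu\in\mathcal P_0$, Prop. 2 and 4 give $\Delta(T^k\mu,\mu_\star)\le C(1-\alpha)^k\|\mu-\mu_\star\|$. Prop. 6 then yields
$$\|T^{k+1}\mu-\mu_\star\|\le\tfrac12\|T^k\mu-\mu_\star\|+C(1-\alpha)^k\|\mu-\mu_\star\|.$$
Iterating proves the geometric bound. The entrance times follow from Prop. 4. ∎

### E.2 Proof of Th. 2

Let $\nu_j=T^j\delta_1\in\mathcal P_0$ and $\Delta_j=\Delta(\mu_j^n,\nu_j)$. Note that $(n,j)$ is admissible for every $j\le k$.

Suppose that $\mu_j^n$ and $\mu_{j+1}^n$ both belong to $\mathcal P_0$. Then so does $T\mu_j^n$, and Prop. 2 and 4 give
$$\Delta_{j+1}\le\Delta(T\mu_j^n,T\nu_j)+\Delta(\mu_{j+1}^n,T\mu_j^n)\le(1-\alpha)\Delta_j+C\xi_{j+1}.$$
Otherwise, we use $\Delta_{j+1}\le1$. By (11), Prop. 5 and Minkowski's inequality, for $j<k$,
$$(\mathbb E\Delta_{j+1}^2)^{1/2}\le(1-\alpha)(\mathbb E\Delta_j^2)^{1/2}+Cn^{-1/2}.$$
Since $\Delta_0=0$, we obtain $\mathbb E\Delta_j^2\le C/n$ for all $j\le k$. By Prop. 6,
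$$\|\mu_{j+1}^n-\nu_{j+1}\|\le\tfrac12\|\mu_j^n-\nu_j\|+C\Delta_j+\xi_{j+1}.$$
A second use of Minkowski's inequality proves the first bound. The second follows from the first and Th. 1. ∎

### E.3 Proof of Th. 3

Let $L=L_{\mu_\star,\mu_\star}$ and $\tilde L\varphi=L\varphi-\mu_\star(L\varphi)$. Since $L$ maps constants to constants, $\tilde L^j\varphi=L^j\varphi-\mu_\star(L^j\varphi)$ for $j\ge1$.

**Step 1: the linearization is stable.** Fix $t\in[0,1]$, and let $\mu^h=(1-h)\mu_\star+h\delta_t$ be a mixture. For small $h>0$, it belongs to $\mathcal P_0$. By Th. 1,
$$\|T^j\mu^h-\mu_\star\|\le Che^{-cj}.$$
For fixed $j\ge1$ and $\varphi\in E_{2r}$, applying Lemma 4 $j$ times gives
$$(T^j\mu^h-\mu_\star)(\varphi)=h\,\tilde L^j\varphi(t)+O(h^2).$$
Divide by $h$ and let $h\to0$. Since $\tilde L^j\varphi$ is even, we get $\|\tilde L^j\varphi\|_\infty\le Ce^{-cj}\|\varphi\|_{2r}$. By Lemma 3,
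$$\|\tilde L^{j+1}\varphi\|_{2r}\le\tfrac18\|\tilde L^j\varphi\|_{2r}+C\|\tilde L^j\varphi\|_\infty.$$
Hence $\|\tilde L^j\varphi\|_{2r}\le Ce^{-cj}\|\varphi\|_{2r}$. The series $g=\sum_{j\ge0}\tilde L^j\varphi$ therefore converges in $E_{2r}$, and
$$g-\tilde Lg=\varphi,\qquad\|g\|_{2r}\le C\|\varphi\|_{2r}.$$

**Step 2: summation.** Assume $\|\varphi\|_{2r}\le1$. The signed measure $\zeta_j=\mu_j^n-\mu_\star$ vanishes on constants, so $\zeta_j(\varphi)=\zeta_j(g)-\zeta_j(Lg)$. By Lemma 4,
$$\zeta_j(\varphi)=\zeta_j(g)-\zeta_{j+1}(g)+(\mu_{j+1}^n-T\mu_j^n)(g)+R_j,\qquad|R_j|\le C\|\zeta_j\|^2.$$
We sum over $j<k$ and bound each part.

- The terms $\zeta_j(g)-\zeta_{j+1}(g)$ telescope to a quantity bounded by $C$.
- The term $(\mu_{j+1}^n-T\mu_j^n)(g)$ is a martingale difference of variance at most $C/n$, plus a contribution of the anchor bounded by $C/n$.
- By Th. 2, $\sum_{j<k}\mathbb E|R_j|\le C(1+k/n)$.

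Therefore
$$\mathbb E\,|\bar\mu_k^n(\varphi)-\mu_\star(\varphi)|\le C\Big(\frac1k+\frac1{\sqrt{nk}}+\frac1n\Big).$$
The inequality $2/\sqrt{nk}\le1/n+1/k$ finishes the proof. ∎

### E.4 Proof of Cor. 1

For the anchored algorithm, Th. 2 and Prop. 1 give $\limsup_k\mathbb E\|\mu_k^n-\mu_\star\|\le Cn^{-1/2}$ for every model. The Wasserstein bound follows from (3) and Jensen's inequality. It implies that the first iterated limit is zero.

By (10) and Lemma 3, $T$ is Lipschitz for $\|\cdot\|$. Together with (11), this gives $\mathbb E\|\mu_k^n-T^k\delta_1\|\le C^kn^{-1/2}$. For fixed $k$, the bound tends to zero with $n$. Since $T^k\delta_1\to\mu_\star$ by Th. 1 or Prop. 1, the second iterated limit is zero as well. ∎
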